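\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On the channel knowledge needed to beat Bell states]{On the channel knowledge needed to beat Bell states\\ in random orthogonal quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fukuda and Nechita showed that, among inputs chosen independently of a Haar-random orthogonal channel, products of Bell states asymptotically minimize the output entropy of an even tensor power. We determine how far the independence assumption can be relaxed. The output dimension $k$, the relative input dimension $t$ and the number $r$ of copies are fixed, the ancilla dimension $n$ tends to infinity, and the sender receives $b$ classical bits about the channel. For even $r$ and $k\ge k_0(t)$, Bell states remain asymptotically optimal whenever $b=o(n^2)$. This is sharp: for every $\beta>0$ they can be beaten with $\beta n^2$ bits. For all $k,t,r$ we also find the limiting set of reachable outputs. It is the polytope of Fukuda and Nechita when $1\ll b\ll n$, and a single larger convex set throughout the range $n\ll b\ll n^2$.
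\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The minimum output entropy $S_{\min}(\Phi)=\min_\rho S(\Phi(\rho))$ of a quantum channel is not additive \cite{Has09}, and consequently neither is the Holevo capacity \cite{Sho04}. The random counterexamples of \cite{Has09,BCN16}, like their R\'enyi predecessors \cite{HW08}, feed a Bell state into a channel tensored with its complex conjugate. This input does not depend on the channel. We ask how much a sender has to know about the channel in order to do better.

We work in the real model of Fukuda and Nechita \cite{FN18}, where the channel is its own conjugate. Fix $k\ge2$ and $t\in(0,1)$, put $d=\lfloor tkn\rfloor$, and let $V:\R^d\to\R^k\otimes\R^n$ be a Haar-distributed isometry. The channel
\[
\Phi_n(\rho)=\Tr_n(V\rho V^\top)
\]
acts on complex $d\times d$ matrices. As $n\to\infty$, the output of $\Phi_n^{\otimes2}$ on a Bell state tends to
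\[
\eta=t\,\hat\omega+(1-t)I/k^2,
\]
where $\hat\omega$ is the Bell state on $\C^k\otimes\C^k$. Continuing \cite{CN10,CFN12,FN14}, the paper \cite{FN18} proves that for any deterministic sequence of inputs the outputs of $\Phi_n^{\otimes r}$ approach a polytope $K_{r,k,t}$, generated by tensor products of $\eta$ and $I/k$. For even $r$, no such sequence beats the entropy $\frac r2S(\eta)$ of a product of Bell states. Its authors single out the restriction to inputs fixed in advance as the drawback of their method.

For inputs that depend on the channel, the one-copy problem in the unitary model was solved by Belinschi, Collins and Nechita \cite{BCN12,BCN16}. The limiting outputs are the states whose fidelity with $I/k$ is at least $1-t$; see \cite{LW26} for this formulation. For tensor powers of arbitrary conjugate pairs, Guo, Yao and Zhou \cite{GYZ26} prove additivity of the minimum output R\'enyi entropy at integer orders $p\ge2$. They also show that the analogous general statement fails for the von Neumann entropy, which is the one considered here.

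We measure dependence on the channel as follows. A \emph{list} $\mathcal L_n$ is a finite deterministic set of input states for $\Phi_n^{\otimes r}$. After $V$ is drawn, someone who knows it tells the sender which element to use. Up to a factor $\log 2$, this costs $b_n=\log|\mathcal L_n|$ bits. The case $b_n=0$ is that of \cite{FN18}. Three observations guide our analysis.

First, concentration of measure extends \cite{FN18} to $b_n=o(n)$, but it cannot go further, because a product input has an atypical output with probability $e^{-O(n)}$. At the other end, $O(n^2)$ bits describe the whole channel to any fixed accuracy.

Second, an atypical output that is much more likely than $e^{-cn^2}$ is caused by the restriction of $V$ to a subspace of small relative dimension. Outside this subspace the channel can be replaced by an independent copy.

Third, these restrictions can be described simultaneously. Each is close to a channel whose fidelity with the completely depolarizing channel, in the presence of a reference system, is at least $1-t$. This extends the one-copy result above to reference systems of dimension $o(n)$. For large $k$, tensor products of such channels have too much entropy to compete with $\eta$.

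Our main results (Theorems \ref{thm:sets}, \ref{thm:lower} and \ref{thm:beat}) can be summarized in one statement.

\begin{theorem*}
Fix $k\ge2$, $t\in(0,1)$ and $r\ge1$. The following hold in probability as $n\to\infty$.
\begin{enumerate}
\item If $b_n=o(n)$, all outputs of the list approach $K_{r,k,t}$. For every $\beta>0$, this fails for some lists with $b_n\le\beta n$.
\item If $b_n=o(n^2)$, all outputs of the list approach a convex set $L_{r,k,t}\supsetneq K_{r,k,t}$, defined in \eqref{eq:generators}. Under any budget with $n\ll b_n\ll n^2$, suitable lists fill this set.
\item Let $r$ be even and $k\ge k_0(t)$. If $b_n=o(n^2)$, every output of the list has entropy at least $\frac r2S(\eta)-o(1)$. Here $k_0(t)$ does not depend on $r$, and one can take $k_0(1/2)=2401$.
\item Let $r$ be even. For every $\beta\in(0,1]$, some lists with $b_n\le\beta n^2$ reach entropy at most $\frac r2(S(\eta)-c\beta)$, where $c=c(k,t)>0$.
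\end{enumerate}
\end{theorem*}

Thus, for large $k$, a fixed improvement on Bell states costs the same order of information as a description of the entire channel.

Sections \ref{sec:qit} and \ref{sec:rmt} collect what we need about channels and random matrices. Section \ref{sec:small} treats inputs of small dimension. Section \ref{sec:outputs} determines the output sets, and Section \ref{sec:optimal} minimizes the entropy. Section \ref{sec:discussion} comments on the scope of the results.

\section{Preliminaries on channels and fidelity}\label{sec:qit}

Standard facts on fidelity and entropy can be found in \cite{Wat18}. Logarithms are natural, $S$ is the von Neumann entropy and $h$ is the binary entropy. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$ for the operator, Hilbert--Schmidt, trace and diamond norms. Distances between states are taken in trace norm, and identity tensor factors are often omitted. A subset of the unit ball of a real normed space of dimension $p$ contains an $\eps$-net of at most $(1+2/\eps)^p$ points.

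In any dimension we put $\Omega=\sum_ie_i\otimes e_i$ and $\hat\omega=\Omega\Omega^*/\|\Omega\|^2$. The Choi matrix of a channel $\Theta$ is $J_\Theta=(\Theta\otimes\id)(\Omega\Omega^*)$, and $\|\Theta-\Theta'\|_\diamond\le\|J_\Theta-J_{\Theta'}\|_1$. An isometry $W:\C^m\to\C^k\otimes\C^e$ \emph{dilates} the channel $\Phi_W(\rho)=\Tr_e(W\rho W^*)$. If $W$ and $W'$ have the same domain, then $W\oplus W'$ denotes the map $x\mapsto(Wx,W'x)$ into $\C^k\otimes(\C^e\oplus\C^{e'})$.

\begin{lemma}\label{lem:telescope}
Let $\rho$ be a state on $(\C^d)^{\otimes r}$ with marginals $\rho_1,\dots,\rho_r$, and let $\tau=\frac1{2r}\sum_j(\rho_j+\rho_j^\top)$. For real isometries $W,W':\R^d\to\R^k\otimes\R^e$,
\[
\|\Phi_W^{\otimes r}(\rho)-\Phi_{W'}^{\otimes r}(\rho)\|_1\le2r\,\|(W-W')\tau^{1/2}\|_2 .
\]
\end{lemma}

\begin{proof}
Purify $\rho$ and replace $W$ by $W'$ one factor at a time. This bounds the left side by $2\sum_j\|(W-W')\rho_j^{1/2}\|_2$. Since $W-W'$ is real, each term is unchanged when $\rho_j$ is transposed. Apply the Cauchy--Schwarz inequality.
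\end{proof}

The fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1^2$ is concave in each argument. Let $\Delta(\rho)=\Tr(\rho)I/k$ be the completely depolarizing channel. Define $\mathcal C_m$ as the set of channels $\Theta:M_m\to M_k$ such that
\[
F\big((\Theta\otimes\id)(\psi),(\Delta\otimes\id)(\psi)\big)\ge1-t
\quad\text{for every pure state $\psi$ on $\C^m\otimes\C^m$.}
\]
The first half of the next proof is the minimax argument of \cite{KSW08}.

\begin{lemma}\label{lem:dilation}
Every $\Theta\in\mathcal C_m$ has a dilation $W=\sqrt{1-t}\,W_0+\sqrt t\,W_1$, where $W_0,W_1$ are isometries with orthogonal ranges and $W_0$ dilates $\Delta$.
\end{lemma}

\begin{proof}
Take dilations $W,W_0$ of $\Theta,\Delta$ with a common ancilla. By Uhlmann's theorem, for each state $\rho$ some contraction $C$ on the ancilla satisfies $\operatorname{Re}\Tr(\rho W_0^*CW)\ge\sqrt{1-t}$. By the minimax theorem, one $C$ works for all $\rho$. Replace $W$ by $CW\oplus(I-C^*C)^{1/2}W$ and $W_0$ by $W_0\oplus0$.

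The Hermitian part of $A=W_0^*W$ is now at least $\sqrt{1-t}$, so $B=\sqrt{1-t}\,(A^{-1})^*$ is a contraction. Replace $W$ by $W\oplus0$ and $W_0$ by $W_0B\oplus W_0(I-B^*B)^{1/2}$, which still dilates $\Delta$. Then $W_0^*W=\sqrt{1-t}\,I$, and we can take $W_1=(W-\sqrt{1-t}\,W_0)/\sqrt t$.
\end{proof}

\section{Preliminaries on random matrices}\label{sec:rmt}

``With high probability'' means with probability tending to one as $n\to\infty$. Constants may depend on $k,t,r$ and on accuracy parameters, but never on $n$ or on the input state.

We use concentration on the special orthogonal group \cite[Chapter 5]{Mec19}. If $f$ takes values in a fixed matrix algebra and is $\Lambda$-Lipschitz for the Hilbert--Schmidt distance between isometries, then
\begin{equation}\label{eq:conc}
\PP\big[\|f(V)-\E f(V)\|_1\ge\eps\big]\le C\exp(-cn\eps^2/\Lambda^2),
\end{equation}
where $C,c>0$ depend only on that algebra.

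A partial pairing $A$ of a set of tensor factors is a collection of disjoint pairs. We write $j\notin A$ if $j$ is unpaired. Put
\[
\Sigma_A=\bigotimes_{\{i,j\}\in A}\eta_{ij}\otimes\bigotimes_{j\notin A}\frac Ik,
\qquad
Q_A=\sum_{B\supseteq A}(-1)^{|B|-|A|}\prod_{\{i,j\}\in B}\hat\omega_{ij},
\]
where $B$ runs over partial pairings and $Q_A$ acts on the inputs. The polytope $K_{r,k,t}$ is the convex hull of the states $\Sigma_A$ on $r$ factors.

\begin{theorem}[{\cite[Theorem 5.5 and Section 6]{FN18}}]\label{thm:FN}
Fix the number $s$ of factors. Then $\sum_AQ_A=I$ and $Q_A\ge-o(1)$. For every deterministic sequence of states $\rho_n$,
\[
\E\,\Phi_n^{\otimes s}(\rho_n)=\sum_A\Tr(Q_A\rho_n)\Sigma_A+o(1).
\]
\end{theorem}

Since the sequence is arbitrary, the error is uniform in the state. Since the output dimension is fixed, it is also small in diamond norm. Adding $o(1)I$ to each $Q_A$ and renormalizing, we get positive operators $E_A$ with $\sum_AE_A=I$ and
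\begin{equation}\label{eq:mean}
\Big\|\E\,\Phi_n^{\otimes s}-\sum_A\Tr(E_A\,\cdot\,)\Sigma_A\Big\|_\diamond\longrightarrow0 .
\end{equation}
Together with \eqref{eq:conc}, the theorem also gives $\Phi_n^{\otimes2}(\hat\omega)\to\eta$ and $\Phi_n(I/d)\to I/k$ in probability.

Let $\ell_0,\dots,\ell_k$ be the creation operators on the full Fock space $\mathcal F$ over $\C^{k+1}$, with vacuum vector $\xi_0$. The operators $s_i=\ell_i+\ell_i^*$ are free and have the semicircle law $\nu$. The vacuum state is a faithful trace on the von Neumann algebra they generate. For a bounded Borel function $f$ and $i,j\ge1$,
\begin{equation}\label{eq:fock}
\ell_i^*f(s_0)\ell_j=\delta_{ij}\,\nu(f)\,I,\qquad \ell_i^*f(s_0)\xi_0=0 .
\end{equation}
Let $G_0,\dots,G_k$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$. They are asymptotically free from one another and from deterministic projections \cite[Section 5.4]{AGZ10}. We also need the following theorem of Chen, Garza-Vargas and van Handel.

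\begin{theorem}[{\cite[Theorem 1.1]{CGVvH24}}]\label{thm:strong}
For each degree $q$ there is $c=c(q,k)>0$ with the following property. If $\eps\in(0,1]$ and $P$ is a noncommutative polynomial of degree $q$ with deterministic coefficients in $M_D(\C)$, where $D\le e^{cN\eps^2}$, then
\[
\PP\big[\|P(G_0,\dots,G_k)\|\ge(1+\eps)\|P(s_0,\dots,s_k)\|\big]\le\frac N{c\eps}\,e^{-cN\eps^2}.
\]
\end{theorem}

\section{Random orthogonal channels on inputs of small dimension}\label{sec:small}

This section describes the channels $\Phi_n\circ\mathcal E$, where the encoding channel $\mathcal E:M_m\to M_d$ may depend on $V$.

Call $(X,Z)$ an \emph{admissible pair of size $m$} if $X\in M_k\otimes M_m$ and $Z\in M_m$ are positive contractions and
\[
\hat\omega\otimes Z\le I_k\otimes X\qquad\text{on }\C^k\otimes\C^k\otimes\C^m .
\]
Compressing to a subspace of $\C^m$ preserves admissibility. To such a pair we attach the operator
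\[
T_V(X,Z)=V^*XV-(1-t)Z\qquad\text{on }\C^d\otimes\C^m,
\]
which has norm at most one. We show that it is almost positive, first for one pair and then for all pairs at once. The underlying Fock space estimate is in the spirit of \cite{Leh99}.

\begin{lemma}\label{lem:onepair}
For every $\eps>0$, we have $\PP[T_V(X,Z)\ge-\eps]\to1$, uniformly over deterministic admissible pairs of size $m\le n$.
\end{lemma}

\begin{proof}
Fix $\mu\in(0,1)$, and put $a=k+2$ and $N=an$. Choose disjoint closed intervals $I_f,I_g$ with $\nu(I_f)<k(1-t)/a$ and $\nu(I_g)=(1+\mu)/a$. Choose them, together with continuous functions $f,g:\R\to[0,1]$ supported in them, so that $\nu(f^2)\ge(1-\mu)k(1-t)/a$ and $g=1$ on an interval of measure greater than $1/a$.

Write $f,g$ also for $f(s_0),g(s_0)$, and let $q=1_{I_g}(s_0)$. Consider the row operator
\[
\Gamma=(fs_1g,\dots,fs_kg):\C^k\otimes\mathcal F\to\mathcal F .
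\]
It splits as $\Gamma_++\Gamma_-$, with $\Gamma_+=(f\ell_ig)_i$ and $\Gamma_-=(f\ell_i^*g)_i$. By \eqref{eq:fock}, $\Gamma_+^*Z\Gamma_+=\nu(f^2)g^2Z$, and the row $J=(\nu(I_g)^{-1/2}q\ell_i)_i$ is an isometry. Conjugate the admissibility inequality by $J$, acting on the first copy of $\C^k$ and on $\mathcal F$. This gives $[J_iJ_j^*]_{ij}\otimes Z\le kX$. Hence
\[
\Gamma_-^*Z\Gamma_-\le[g\ell_i\ell_j^*g]_{ij}\otimes Z\le k\,\nu(I_g)\,g^2X .
\]
Insert both relations in $\Gamma_+^*Z\Gamma_+\le(1+\mu)\Gamma_-^*Z\Gamma_-+(1+\mu^{-1})\Gamma^*Z\Gamma$ and multiply by $a/k\le2$. We obtain
\[
P:=g^2\big[(1+\mu)^2X-(1-\mu)(1-t)Z\big]+4\mu^{-1}\Gamma^*Z\Gamma\ \ge0 .
\]

Now evaluate $P$ at the GOE matrices, which have norm at most $3$ with high probability. Approximating $f,g$ by real polynomials on $[-3,3]$ approximates $P$, uniformly in the pair, by a polynomial of bounded degree with coefficients in $M_{km}$. Choose $M=M(k,\mu)$ with $0\le P(s)\le M$, and apply Theorem \ref{thm:strong} to the approximation of $M-P$. It follows that $P(G)\ge-\mu$ with high probability, uniformly in the pair.

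By Wigner's theorem, with high probability we can make two choices that depend only on $G_0$. Let $E$ be spanned by $n$ orthonormal eigenvectors of $G_0$ on which $g=1$. Let $E'$ be spanned by $kn-d$ other eigenvectors, including all those with eigenvalue in $I_f$. Given $G_0$, the map $(P_{E'}G_i|_E)_{i=1}^k:\R^k\otimes E\to E'$ has independent identically distributed Gaussian entries. Its kernel is therefore distributed like the range of $V$. On this kernel $\Gamma=0$ and $g=1$, so $P(G)\ge-\mu$ implies $T_V(X,Z)\ge-5\mu$.
\end{proof}

A net of admissible pairs has $e^{O(m^2)}$ elements, so a failure probability $e^{-cn}$ would only allow $m$ of order $\sqrt n$. To reach order $n$, we first restrict to vectors with nearly flat Schmidt spectrum, where concentration is much stronger. The passage from flat to general vectors is related to ideas in \cite{RV14}.

\begin{lemma}\label{lem:allpairs}
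For every $\eps>0$ there are $\delta,c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, all admissible pairs of size $m\le\delta n$ satisfy $T_V(X,Z)\ge-\eps$.
\end{lemma}

\begin{proof}
Put $\mu=\eps/5$ and $R=e^{2k^2/\mu}$. Call a unit vector in $\C^d\otimes\C^m$ \emph{flat} if its squared Schmidt coefficients are at most $R/m$. For a fixed pair of size $m\le\min(d,n)$, let $\phi(V)$ be the minimum of $\langle\psi,T_V(X,Z)\psi\rangle$ over flat vectors. Such vectors satisfy $\|(V-V')\psi\|\le\sqrt{R/m}\,\|V-V'\|_2$, so $\phi$ is $2\sqrt{R/m}$-Lipschitz. Lemma \ref{lem:onepair} gives $\E\phi\ge-\mu$ for large $n$. By \eqref{eq:conc},
\[
\PP[\phi<-2\mu]\le C\exp(-c\mu^2nm/R).
\]
For the norm $\max(\|X\|,\|Z\|)$, the admissible pairs of size $m$ have a $\mu$-net of cardinality at most $(1+2/\mu)^{(k^2+1)m^2}$. For small $\delta$ we can take a union bound over these nets and over $1\le m\le\delta n$. Outside an event of probability $e^{-c'n}$, we get $\langle\psi,T_V(X,Z)\psi\rangle\ge-4\mu$ for all these sizes, all pairs and all flat vectors.

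On this event, fix a pair and write $T=T_V(X,Z)$. Let $\psi=\sum_a\sqrt{\lambda_a}\,x_a\otimes y_a$ be the Schmidt decomposition of an arbitrary unit vector, with all $\lambda_a>0$. Put $T_{ab}=\langle x_a\otimes y_a,T(x_b\otimes y_b)\rangle$. If $V=\sum_ie_i\otimes V_i$ and $Y=X-(1-t)Z$, then $T=\sum_{i,j}V_i^*V_j\otimes Y_{ij}$, and all these factors are contractions. The Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{eq:rows}
\sum_b|T_{ab}|\le k^2\qquad\text{for every }a .
\end{equation}

Cut the real line into intervals of length $\log R$, with a uniformly random shift. Group the indices $a$ according to the interval containing $\log\lambda_a$, and write $\psi=\sum_l\psi_l$ accordingly. After normalization, each $\psi_l$ is flat relative to the span of its vectors $y_a$. Compressing the pair to that span shows that $\sum_l\langle\psi_l,T\psi_l\rangle\ge-4\mu$.

Two indices are separated with probability at most $|\log(\lambda_a/\lambda_b)|/\log R$. Also, $\sqrt{xy}\,|\log(x/y)|\le x+y$ for $x,y>0$. Averaging over the shift and using \eqref{eq:rows}, we find
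\[
\Big|\langle\psi,T\psi\rangle-\E\sum_l\langle\psi_l,T\psi_l\rangle\Big|
\le\frac1{\log R}\sum_{a,b}(\lambda_a+\lambda_b)|T_{ab}|\le\frac{2k^2}{\log R}=\mu .
\]
Hence $T\ge-5\mu$.
\end{proof}

\begin{theorem}\label{thm:small}
For every $\eps>0$ there are $\delta,c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $m\le\delta n$ and every channel $\mathcal E:M_m\to M_d$, the channel $\Phi_n\circ\mathcal E$ is within diamond distance $\eps$ of $\mathcal C_m$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:allpairs} with accuracy $\mu^2$, where $0<\mu<t/4$. Let $\sigma$ be an output of $\Phi_n\otimes\id_m$, let $\sigma'$ be its marginal on $\C^m$, and put $\sigma_0=I/k\otimes\sigma'$. By the Fuchs--Caves theorem, there is an orthonormal basis in which the diagonals $(p_x)$ of $\sigma$ and $(q_x)$ of $\sigma_0$ satisfy
\[
\sum_x\sqrt{p_xq_x}=\sqrt{F(\sigma,\sigma_0)}=:\varphi .
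\]
Let $X$ be diagonal in this basis, with entries $\sqrt{q_x/p_x}$ truncated to $[\mu,1/\mu]$, and equal to $1/\mu$ if $p_x=0$. Put $Z=(k^{-1}\Tr_kX^{-1})^{-1}$. Then
\[
\Tr(\sigma X)\le\varphi+\mu,\qquad \Tr(\sigma'Z^{-1})=\Tr(\sigma_0X^{-1})\le\varphi+\mu .
\]
The map $(I_k\otimes X^{-1/2})(k^{-1/2}\Omega\otimes Z^{1/2})$ is an isometry, so $(\mu X,\mu Z)$ is admissible. Using $\Tr(\sigma'Z)\Tr(\sigma'Z^{-1})\ge1$, we obtain
\[
\varphi+\mu\ \ge\ (1-t)\Tr(\sigma'Z)-\mu\ \ge\ \frac{1-t}{\varphi+\mu}-\mu .
\]
Therefore $\varphi\ge\sqrt{1-t}-2\mu$ and $F(\sigma,\sigma_0)\ge1-t-4\mu$. By concavity of the fidelity, mixing $\Phi_n\circ\mathcal E$ with a fraction $4\mu/t$ of $\Delta$ gives an element of $\mathcal C_m$. This moves the channel by at most $8\mu/t$.
\end{proof}

\begin{remark}
The linear bound on $m$ has the right order when $t(1-t)k^2>1$. Indeed, the normalized Choi matrix of $\Phi_n$ has rank at most $n$. Its fidelity with $I/(kd)$ is then at most $n/(kd)\to1/(tk^2)<1-t$, so the conclusion fails for $m=d$.
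\end{remark}

Conversely, every fixed element of $\mathcal C_m$ occurs. The construction in the next proof is a variant of the Poisson kernel of a row contraction \cite{Pop99}.

\begin{lemma}\label{lem:poisson}
Fix $\Theta\in\mathcal C_m$ and a Hermitian $Y\in M_k\otimes M_m$ with $\Tr(YJ_\Theta)>0$. Then $\PP[V^*YV\le0]\to0$.
\end{lemma}

\begin{proof}
The event depends only on the range of $V$. We may thus replace $V$ by a column of $k$ independent Gaussian $n\times d$ matrices, realized as off-diagonal blocks of GOE matrices of size $n+d$. Let $p$ be a spectral projection of $s_0$ with trace $\nu_p=tk/(1+tk)$, and let $q=I-p$ and $\nu_q=1-\nu_p$. By asymptotic freeness and faithfulness of the trace, it suffices to prove that
\begin{equation}\label{eq:notneg}
\sum_{i,j=1}^kg_i^*g_j\otimes Y_{ij}\not\le0,\qquad\text{where } g_i=(k\nu_q)^{-1/2}\,qs_ip .
\end{equation}

We have $g_i=k^{-1/2}A_i+\sqrt t\,B_i^*$, with $A_i=\nu_q^{-1/2}q\ell_ip$ and $B_i=\nu_p^{-1/2}p\ell_iq$. By \eqref{eq:fock}, the $A_i:p\mathcal F\to q\mathcal F$ are isometries with orthogonal ranges, and so are the $B_i:q\mathcal F\to p\mathcal F$. The unit vectors $\xi_p,\xi_q$ proportional to $p\xi_0,q\xi_0$ satisfy $B_i^*\xi_p=0$ and $A_i^*\xi_q=0$.

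Take $W,W_0,W_1:\C^m\to\C^k\otimes\C^e$ from Lemma \ref{lem:dilation}. The isometry $W_2=\sqrt{1-t}\,W_1-\sqrt t\,W_0$ satisfies $W_0+\sqrt t\,W_2=\sqrt{1-t}\,W$. Write
\[
W_0=k^{-1/2}\sum_ie_i\otimes a_i,\qquad W_2=\sum_ie_i\otimes b_i .
\]
Then $a_i^*a_j=\delta_{ij}I$, because $W_0$ dilates $\Delta$, and $\sum_ib_i^*b_i=I$.

Let $\mathcal K=\C^m\oplus\C^e$ and $0<\theta<1$. We seek isometries $x:\C^m\to p\mathcal F\otimes\mathcal K$ and $y:\C^e\to q\mathcal F\otimes\mathcal K$ with
\[
y=\xi_q\otimes\Big(I-\sum_ia_ia_i^*\Big)+\sum_iA_ixa_i^*,\qquad
x=\sqrt{1-\theta^2}\,\xi_p\otimes I+\theta\sum_iB_iyb_i .
\]
Both right-hand sides send isometries to isometries. They are Lipschitz in operator norm with constants $1$ and $\theta$, so Banach's fixed point theorem provides a solution. It satisfies $A_ix=ya_i$ and $B_i^*x=\theta yb_i$. Hence
\[
g_ix=y\big(k^{-1/2}a_i+\theta\sqrt t\,b_i\big).
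\]
As $\theta\to1$, the compression by $x$ of the operator in \eqref{eq:notneg} tends to $(1-t)W^*YW$. Since $\langle\Omega,W^*YW\Omega\rangle=\Tr(YJ_\Theta)>0$, this proves \eqref{eq:notneg}.
\end{proof}

\begin{theorem}\label{thm:encode}
For every $m$ and $\eps>0$ there are deterministic families of $e^{O(n)}$ channels $M_m\to M_d$ with the following property. For each fixed $\Theta\in\mathcal C_m$, with high probability some member $\mathcal E$ satisfies $\|\Phi_n\circ\mathcal E-\Theta\|_\diamond\le\eps$.
\end{theorem}

\begin{proof}
First allow all channels $\mathcal E$. Suppose that $J_\Theta$ is at distance more than $\mu>0$ from the convex set of all $J_{\Phi_n\circ\mathcal E}$. Then some Hermitian contraction $Y'$ satisfies
\[
\Tr(Y'J_\Theta)\ge\mu+\max_{\mathcal E}\Tr(V^*Y'V\,J_{\mathcal E}).
\]
By semidefinite duality, the maximum equals $\Tr Z$ for some Hermitian $Z\in M_m$ with $V^*Y'V\le I_d\otimes Z$. We have $Z\ge-I$ and $\Tr Z\le m$, so $\|Z\|\le2m$. Thus $Y=Y'-I_k\otimes Z$ satisfies $V^*YV\le0$ and lies in the deterministic compact set
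\[
\{Y=Y^*:\ \|Y\|\le2m+1,\ \Tr(YJ_\Theta)\ge\mu\}.
\]
Take a finite $\mu/(2m)$-net of this set, and subtract $\mu I/(2m)$ from each element. Each resulting matrix $Y''$ has $\Tr(Y''J_\Theta)\ge\mu/2$, and one of them is at most $Y$. By Lemma \ref{lem:poisson}, our supposition has probability tending to zero.

Next we limit the size of $\mathcal E$. By Carath\'eodory's theorem for cones, there is $J\ge0$ of rank at most $(km)^2$ with $(\Phi_n\otimes\id)(J)=J_{\Phi_n\circ\mathcal E}$. Taking the partial trace gives $\Tr_dJ=I$, so $J$ is the Choi matrix of a channel. That channel is dilated by an isometry $\C^m\to\C^d\otimes\C^{(km)^2}$. These isometries have an operator norm $\mu$-net of size $e^{O(n)}$. Take $\mu=\eps/3$.
\end{proof}

\section{Output states for lists of inputs}\label{sec:outputs}

Let $L_{r,k,t}$ be the closed convex hull of the states
\begin{equation}\label{eq:generators}
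\bigotimes_{\{i,j\}\in A}\eta_{ij}\ \otimes\ \Big(\bigotimes_{j\notin A}\Theta_j\Big)(\xi).
\end{equation}
Here $A$ is a partial pairing of $[r]=\{1,\dots,r\}$, each $\Theta_j$ belongs to some $\mathcal C_{m_j}$, and $\xi$ is any joint input state. Since $\Delta\in\mathcal C_m$, this set contains $K_{r,k,t}$. The next theorem says that, apart from one exceptional event common to all inputs, leaving $L_{r,k,t}$ has probability exponentially small in $n^2$.

\begin{theorem}\label{thm:tails}
Fix $k,t,r$ and $\eps>0$. There are $c>0$ and sets $\mathcal G_n$ of isometries such that, for large $n$, we have $\PP[V\notin\mathcal G_n]\le e^{-cn}$ and every deterministic input $\rho$ satisfies
\begin{align}
\PP\big[\dist(\Phi_n^{\otimes r}(\rho),K_{r,k,t})>\eps\big]&\le e^{-cn},\label{eq:tail1}\\
\PP\big[V\in\mathcal G_n\ \text{and}\ \dist(\Phi_n^{\otimes r}(\rho),L_{r,k,t})>\eps\big]&\le e^{-cn^2}.\label{eq:tail2}
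\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:telescope}, the output is a $2r$-Lipschitz function of $V$. So \eqref{eq:tail1} follows from \eqref{eq:conc} and \eqref{eq:mean}. For \eqref{eq:tail2}, fix a small $\mu>0$. Let $\delta$ and $\mathcal G_n$ be given by Theorem \ref{thm:small} with accuracy $\mu$. We may assume $\delta<tk$.

\emph{Step 1: choosing a subspace.} Let $\tau$ be the real state associated with $\rho$ in Lemma \ref{lem:telescope}, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Put $a=k^2+2$, $l=\lceil1/\mu\rceil$ and $m_0=\lfloor\delta a^{-l}n\rfloor$. The intervals $(a^jm_0,a^{j+1}m_0]$, $0\le j<l$, are disjoint. Hence some $m\in[m_0,\delta n]$ satisfies
\begin{equation}\label{eq:gap}
\sum_{m<i\le am}\tau_i\le\mu .
\end{equation}
Let $H\subset\R^d$ be spanned by the first $m$ eigenvectors, let $P$ be the projection onto $H$, and let $Q=I-P$. These objects are deterministic, and $\|Q\tau\|\le1/m$.

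\emph{Step 2: decoupling.} Take independent Haar isometries $U:H\to\R^{kn}$ and $V':\R^d\to\R^{kn}$. Moving one basis vector at a time gives a product $O$ of at most $m$ reflections, determined by $U$ and $V'|_H$, with $OV'|_H=U$. Given $U$ and $V'|_H$, the restriction of $OV'$ to $H^\perp$ is a Haar isometry into the orthogonal complement of the range of $U$. We may therefore take $V=OV'$. Then $V|_H=U$ and $\operatorname{rank}(V-V')\le m$.

Choose a projection $\Pi$ on $\R^n$, of rank at most $km$, with $\Pi U=U$. Consider the isometries
\[
\widetilde V=\Pi V\oplus(I-\Pi)V,\qquad W=UP\oplus V'Q .
\]
The first dilates $\Phi_n$. The second dilates $\Psi=\Phi_U(P\cdot P)+\Phi_{V'}(Q\cdot Q)$. Their difference is
\[
\widetilde V-W=\Pi VQ\oplus\big((V-V')Q-\Pi VQ\big).
\]
It vanishes on $H$, has norm at most $2$, and has rank at most $(k^2+1)m$. By \eqref{eq:gap} and Ky Fan's principle, $\|(\widetilde V-W)\tau^{1/2}\|_2^2\le4\mu$. Thus, for every realization,
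\begin{equation}\label{eq:decouple}
\|\Phi_n^{\otimes r}(\rho)-\Psi^{\otimes r}(\rho)\|_1\le4r\sqrt\mu .
\end{equation}

\emph{Step 3: concentration.} Fix $U$. By Lemma \ref{lem:telescope} and $\|Q\tau\|\le1/m$, the state $\Psi^{\otimes r}(\rho)$ is a $2r/\sqrt m$-Lipschitz function of $V'$. Since $m\ge m_0$ is of order $n$, it lies within $\mu$ of $\E_{V'}\Psi^{\otimes r}(\rho)$, except with probability $e^{-cn^2}$.

\emph{Step 4: the conditional mean.} For $J\subseteq[r]$, let $\rho^J$ be the compression of $\rho$ by $P^{\otimes J}\otimes Q^{\otimes J^c}$. The traces of these operators sum to one. By \eqref{eq:mean}, uniformly in $\rho$ and $U$,
\[
\E_{V'}\Psi^{\otimes r}(\rho)
=\sum_J\big(\Phi_U^{\otimes J}\otimes\E\,\Phi_{V'}^{\otimes J^c}\big)(\rho^J)
=\sum_J\sum_A\Phi_U^{\otimes J}(\xi_{J,A})\otimes\Sigma_A+o(1).
\]
Here $A$ runs over partial pairings of $J^c$, and $\xi_{J,A}=\Tr_{J^c}(E_A\rho^J)$. These operators are positive and their traces sum to one. If $V\in\mathcal G_n$, then $\Phi_U$ is within $\mu$ of some $\Theta\in\mathcal C_m$. Replacing $\Phi_U$ by $\Theta$ changes the last sum by at most $r\mu$ and puts it in $L_{r,k,t}$.

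Altogether, the distance in \eqref{eq:tail2} is at most $4r\sqrt\mu+(r+1)\mu+o(1)$ outside the event of Step 3. This is less than $\eps$ for small $\mu$.
\end{proof}

Write $\mathcal O_n=\{\Phi_n^{\otimes r}(\rho):\rho\in\mathcal L_n\}$ for the output set of a list, and recall that $b_n=\log|\mathcal L_n|$.

\begin{theorem}\label{thm:sets}
Fix $k\ge2$, $t\in(0,1)$ and $r\ge1$. For every $\eps>0$ there are $c,C>0$ for which (1)--(3) hold with high probability.
\begin{enumerate}
\item For any given lists with $b_n\le cn$, every point of $\mathcal O_n$ is within $\eps$ of $K_{r,k,t}$.
\item For any given lists with $b_n\le cn^2$, every point of $\mathcal O_n$ is within $\eps$ of $L_{r,k,t}$.
\item For suitable lists with $b_n\le C$, every point of $K_{r,k,t}$ is within $\eps$ of $\mathcal O_n$. For suitable lists with $b_n\le Cn$, the same is true of $L_{r,k,t}$.
\end{enumerate}
Moreover, for every $\beta>0$ there are $\eps'>0$ and lists with $b_n\le\beta n$ such that, with high probability, some point of $\mathcal O_n$ is at distance at least $\eps'$ from $K_{r,k,t}$.
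\end{theorem}

\begin{proof}
Parts (1) and (2) follow from Theorem \ref{thm:tails} by a union bound.

For (3), mixtures of products of $\hat\omega$ and $I/d$ reach a finite net of $K_{r,k,t}$. For $L_{r,k,t}$, choose a finite net consisting of finite mixtures of the states \eqref{eq:generators}. It involves only finitely many channels $\Theta_j$. In each mixture, replace $\eta$ by an input Bell state and replace each $\Theta_j$ by an encoding. Let these encodings range independently over the families of Theorem \ref{thm:encode}. The resulting list has $e^{O(n)}$ elements and has the required property.

For the last claim, restrict $V$ to its first $d'=\lfloor t'kn\rfloor$ columns, where $0<t'<t$. This is our model with parameter $t'$. The state $t'e_1e_1^*+(1-t')I/k$ has fidelity at least $1-t'$ with $I/k$. By Theorem \ref{thm:encode} with $m=1$, some input gives an output whose first diagonal entry is at least $1/k+t'/2-o(1)$. This entry is maximized by a unit vector in $\R^{d'}$. So with high probability it is at least $1/k+t'/4$ for some $x$ in a fixed $t'/16$-net of the sphere. Use the list of all $(xx^*)^{\otimes r}$ with $x$ in this net. Then $b_n\le t'kn\log(1+32/t')\le\beta n$ for small $t'$. Every state in $K_{r,k,t}$ has first marginal $I/k$, so we can take $\eps'=t'/4$.
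\end{proof}

Letting $\eps$ decrease slowly, we see that under any budget between the scales $n$ and $n^2$ there are lists for which $\mathcal O_n\to L_{r,k,t}$ in Hausdorff distance, in probability. The same holds for $K_{r,k,t}$ between the scales $1$ and $n$.

\section{Optimal lists of input states}\label{sec:optimal}

To minimize the entropy on $L_{r,k,t}$, we need a lower bound for tensor products of channels from the sets $\mathcal C_m$. We begin with a Hilbert--Schmidt estimate, analogous to the Haagerup inequality for products of free groups in \cite{CY22}. For $0<u<1$, put
\[
\gamma_u=2\sqrt{u(1-u)}+u\sqrt k .
\]

\begin{lemma}\label{lem:haagerup}
Suppose that each of $\Theta_1,\dots,\Theta_s$ has a dilation as in Lemma \ref{lem:dilation}, with $u$ in place of $t$. Then every $Y\in M_k^{\otimes s}$ satisfies
\[
\|(\Theta_1^*\otimes\dots\otimes\Theta_s^*)(Y)\|^2\le\Big(\frac{1+\gamma_u^2}k\Big)^s\|Y\|_2^2 .
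\]
\end{lemma}

\begin{proof}
We use induction, the case $s=0$ being trivial. Write $Y=I\otimes Y_0+\sum_{i,j}e_ie_j^*\otimes Y_{ij}$ with $\sum_iY_{ii}=0$. Then
\[
k^{-1}\|Y\|_2^2=\|Y_0\|_2^2+k^{-1}\sum_{i,j}\|Y_{ij}\|_2^2 .
\]
Let $X_0,X_{ij}$ be the images of $Y_0,Y_{ij}$ under the last $s-1$ adjoint channels. Put $X=\sum_{i,j}e_ie_j^*\otimes X_{ij}$ and $x^2=k^{-1}\sum_{i,j}\|X_{ij}\|^2$.

Let $W=\sqrt{1-u}\,W_0+\sqrt u\,W_1$ dilate $\Theta_1$. Since $W_0$ dilates $\Delta$, we have $W_0^*XW_0=0$ and $\|XW_0\|,\|X^*W_0\|\le x$. Also $\|X\|\le\sqrt k\,x$. Thus $\|W^*XW\|\le\gamma_ux$, and
\[
\|X_0+W^*XW\|^2\le(1+\gamma_u^2)(\|X_0\|^2+x^2).
\]
Apply the induction hypothesis to $X_0$ and to each $X_{ij}$.
\end{proof}

Used with $u=t$, this lemma gives an entropy bound that stays bounded as $k\to\infty$. We instead use it with a much smaller $u$ and change measure. Let $D(t\|u)=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}$, and define
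\[
\kappa=\kappa(k,t)=\sup_{0<u<1}\big[\log k-\log(1+\gamma_u^2)-2D(t\|u)\big].
\]

\begin{proposition}\label{prop:entropy}
If $\Theta_j\in\mathcal C_{m_j}$ for $1\le j\le s$, then $S_{\min}(\Theta_1\otimes\dots\otimes\Theta_s)\ge s\kappa$.
\end{proposition}

\begin{proof}
By concavity, it suffices to treat the output $\sigma$ of a unit vector $\zeta$. Take $N$ copies, so that there are $l=sN$ channels. Dilate the $j$th by $\sqrt{1-t}\,W_{j,0}+\sqrt t\,W_{j,1}$ as in Lemma \ref{lem:dilation}. The vectors $(\bigotimes_jW_{j,x_j})\zeta^{\otimes N}$, for $x\in\{0,1\}^l$, are orthonormal. Let $\psi_i$ be the sum of those with exactly $i$ ones, and put $w_u(i)=u^i(1-u)^{l-i}$. Then $\psi=\sum_i\sqrt{w_t(i)}\,\psi_i$ purifies $\sigma^{\otimes N}$.

Let $\Pi$ be a typical projection for $\sigma^{\otimes N}$, of rank $M=e^{NS(\sigma)+o(N)}$, with $\|\Pi\psi\|\to1$. For $|z|=1$, the isometries $\sqrt{1-u}\,W_{j,0}+z\sqrt u\,W_{j,1}$ send $\zeta^{\otimes N}$ to $\sum_iz^i\sqrt{w_u(i)}\,\psi_i$. Apply Lemma \ref{lem:haagerup} to these isometries with $Y=\Pi$, and extract the $i$th Fourier coefficient in $z$. This gives
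\begin{equation}\label{eq:tilt}
w_u(i)\,\|\Pi\psi_i\|^2\le\sqrt M\,\Big(\frac{1+\gamma_u^2}k\Big)^{l/2}\qquad\text{for all }i .
\end{equation}

Since $\|\psi_i\|^2=\binom li$, the part of $\psi$ with $|i-tl|>l^{2/3}$ has norm $o(1)$. For large $N$, some $i=tl+o(l)$ therefore has $w_t(i)\|\Pi\psi_i\|^2\ge(2l+2)^{-2}$. For this $i$ we have $w_t(i)/w_u(i)=e^{lD(t\|u)+o(l)}$. Substitute in \eqref{eq:tilt}, take logarithms, divide by $N$ and let $N\to\infty$:
\[
0\le sD(t\|u)+\frac12S(\sigma)+\frac s2\log\frac{1+\gamma_u^2}k .\qedhere
\]
\end{proof}

Let $S(\mathcal L_n)$ be the least entropy of a state in $\mathcal O_n$. Define
\[
S_*=\min\{S(\sigma):F(\sigma,I/k)\ge1-t\},\qquad
H_r=\begin{cases}\frac r2S(\eta),&r\text{ even},\\[2pt] \frac{r-1}2S(\eta)+S_*,&r\text{ odd}.\end{cases}
\]

\begin{theorem}\label{thm:lower}
Fix $k,t,r$. Assume that $2\kappa\ge S(\eta)$ and, if $r$ is odd, also that $3\kappa\ge S(\eta)+S_*$. Then the minimum of $S$ on $L_{r,k,t}$ is $H_r$. Consequently, for every $\eps>0$ there is $\beta>0$ such that any lists with $b_n\le\beta n^2$ satisfy
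\[
\PP\big[S(\mathcal L_n)<H_r-\eps\big]\longrightarrow0 .
\]
For each $t$, both assumptions hold for all sufficiently large $k$. For $t=1/2$, the first holds for all $k\ge2401$.
\end{theorem}

\begin{proof}
By concavity and continuity, it suffices to minimize over the states \eqref{eq:generators}. If $s$ factors are unpaired, Proposition \ref{prop:entropy} bounds the entropy below by $\frac{r-s}2S(\eta)+s\kappa$. Under our assumptions this is at least $H_r$ whenever $s\ne1$. If $s=1$, the unpaired factor has fidelity at least $1-t$ with $I/k$, so its entropy is at least $S_*$. A maximal pairing attains $H_r$, since any state with that fidelity defines an element of $\mathcal C_1$. The statement about lists follows from Theorem \ref{thm:sets}(2) and uniform continuity of $S$.

It remains to check the assumptions. Apply the upper bound on the entropy of a mixture to $\eta$ and to $te_1e_1^*+(1-t)I/k$. This gives
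\[
S(\eta)\le2(1-t)\log k+h(t),\qquad S_*\le(1-t)\log k+h(t).
\]
For fixed $t$, take $u=\sqrt{t/((1-t)k)}$. Then $1+\gamma_u^2=(1-t)^{-1}+O(k^{-1/4})$, and substitution yields
\[
\kappa\ge(1-t)\log k+h(t)-O(k^{-1/4}).
\]
Both assumptions therefore hold for large $k$, with a margin of at least $h(t)-O(k^{-1/4})$.

For $t=1/2$ we have $u=k^{-1/2}$ and $\gamma_u\le1+2k^{-1/4}$, so
\[
\kappa\ge\frac12\log k+\log\frac{4(1-k^{-1/2})}{1+(1+2k^{-1/4})^2}.
\]
The last fraction increases with $k$ and equals $96/65>\sqrt2$ at $k=7^4=2401$. Hence $2\kappa\ge\log(2k)\ge S(\eta)$.
\end{proof}

We now show that $o(n^2)$ cannot be replaced by any positive multiple of $n^2$. The overlap of the output with $\hat\omega$ has a gradient of constant size at the input Bell state, and a small fraction of the coordinates of this gradient is enough to increase the overlap.

Let $A_n=(\Phi_n^*\otimes\Phi_n^*)(\hat\omega)$, a real matrix with $0\le A_n\le I$. Put $v_0=\Omega/\sqrt d$ and write
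\[
A_nv_0=\lambda_nv_0+g_n,\qquad g_n\perp v_0 .
\]

\begin{lemma}\label{lem:gradient}
In probability,
\[
\lambda_n\to\lambda:=t+\frac{1-t}{k^2},\qquad \|g_n\|^2\to g^2:=\frac{t^2(1-t)(k^2-1)}{k^4}.
\]
\end{lemma}

\begin{proof}
Write $V=\sum_ie_i\otimes V_i$, and put $P=VV^\top$, $R=P-tI$ and $M=I_k\otimes\Tr_kR$. We have $A_n=k^{-1}\sum_{i,j}V_i^\top V_j\otimes V_i^\top V_j$. When $\R^d\otimes\R^d$ is identified with $d\times d$ matrices, $A_n\Omega$ becomes $tI+k^{-1}V^\top MV$. So $\lambda_n$ and $\|g_n\|^2$ are the mean and variance of the spectral distribution of this matrix.

The projection $P$ is asymptotically free from $M_k\otimes I_n$ \cite{CS06}, and by \eqref{eq:conc} the normalized traces converge in probability. Denote their limits by $\varphi$, and put $w=t(1-t)$. The first four free cumulants of $R$ are
\[
c_1=0,\qquad c_2=w,\qquad c_3=w(1-2t),\qquad c_4=w(1-5w).
\]
By \cite[Lecture 14]{NS06}, the joint free cumulant of the blocks $R_{i_1j_1},\dots,R_{i_pj_p}$ is $k^{1-p}c_p$ if $j_1=i_2,\dots,j_p=i_1$, and zero otherwise. The moment--cumulant formula gives
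\[
\varphi(PM)=\frac wk,\qquad\varphi(M^2)=w,\qquad\varphi(RM^2)=\frac{c_3}{k^2},\qquad\varphi(RMRM)=\frac{c_4+2w^2}{k^2}.
\]
Expanding $P=tI+R$, we get $\varphi(PMPM)=t^2w+w(1-t-t^2)/k^2$. The limiting mean is $t+\varphi(PM)/(kt)=\lambda$. The limiting variance is
\[
\frac1{k^2}\Big(\frac{\varphi(PMPM)}t-\frac{\varphi(PM)^2}{t^2}\Big)=g^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:beat}
For all $k\ge2$ and $t\in(0,1)$ there is $c=c(k,t)>0$ with the following property. For every even $r$ and every $\beta\in(0,1]$, there are lists with $b_n\le\beta n^2$ such that, with high probability,
\[
S(\mathcal L_n)\le\frac r2\big(S(\eta)-c\beta\big).
\]
\end{theorem}

\begin{proof}
It suffices to treat $r=2$, since we can replace each element of a list by its $(r/2)$th tensor power.

Let $l=\lceil2k^2/\beta\rceil$. Split the coordinates of $\R^d\otimes\R^d$ into $l$ groups of size at most $\lceil d^2/l\rceil$. Take a $1/2$-net of the unit sphere of each group, and let $\mathcal N$ be the union of these nets. For large $n$,
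\[
|\mathcal N|\le l\,5^{\lceil d^2/l\rceil}\le e^{\beta n^2}.
\]
Put $a=g/(3\sqrt l)<1$. Our list consists of the pure states proportional to $v_0+az$, for $z\in\mathcal N$.

One group carries at least a fraction $1/l$ of $\|g_n\|^2$. So with high probability some $z\in\mathcal N$ has $\langle z,g_n\rangle\ge\|g_n\|/(2\sqrt l)\ge a$. For $v=v_0+az$,
\[
\langle v,(A_n-\lambda_n)v\rangle=2a\langle z,g_n\rangle+a^2\langle z,(A_n-\lambda_n)z\rangle\ge a^2 .
\]
As $\|v\|\le2$, the corresponding output has overlap at least $\lambda_n+a^2/4$ with $\hat\omega$. This is at least $\lambda+a^2/5$ with high probability.

A state with overlap $x$ has entropy at most $\chi(x)=h(x)+(1-x)\log(k^2-1)$. The function $\chi$ is concave, $\chi(\lambda)=S(\eta)$, and $\chi'(\lambda)<0$ because $\lambda>k^{-2}$. The entropy is therefore at most $S(\eta)-|\chi'(\lambda)|a^2/5$. Finally, $a^2\ge g^2\beta/(27k^2)$.
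\end{proof}

\section{Discussion}\label{sec:discussion}

For fixed even $r$ and large $k$, the two conclusions of \cite{FN18} break down at different scales. The description of the outputs by a polytope fails at order $n$ bits of channel knowledge, while the optimality of Bell states lasts until order $n^2$.

There is no further scale. Take an operator norm $\mu$-net of all real isometries, which has $e^{O(n^2)}$ elements, and list an optimal input for each. By Lemma \ref{lem:telescope}, for small $\mu$ this list reaches $S_{\min}(\Phi_n^{\otimes r})$ to any prescribed accuracy, for every $V$.

The lower bound also applies when channel knowledge is measured by mutual information. Suppose that the input is a function of a classical random variable $M$ correlated with $V$. The event in \eqref{eq:tail2} has probability at most $e^{-cn^2}$ when $M$ and $V$ are made independent. By data processing, its true probability is at most $(I(M;V)+\log2)/(cn^2)$. So Theorem \ref{thm:lower} holds whenever $I(M;V)=o(n^2)$. One use of the channel followed by a measurement reveals at most $2\log k$ nats, even with an entangled reference. Under the hypotheses of that theorem, and for even $r$, a sender who probes the channel adaptively and keeps only classical records thus needs $\Omega(n^2)$ uses to beat Bell states by a fixed amount.

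Some condition on $(k,t)$ is necessary in Theorem \ref{thm:lower}. If $2S_*<S(\eta)$, for instance if $t\ge1-1/k$, then product inputs chosen with $O(n)$ bits already beat Bell states, by Theorem \ref{thm:encode}. We have not optimized the sufficient condition.

Our estimates keep $r$ fixed, and they do not determine the best entropy as a function of $\beta=b_n/n^2$. For even $r$ and large $k$, they show that the gain over Bell states is at least of order $\beta$ and tends to zero with $\beta$. We do not address the conjectures of \cite{FN18} on the unrestricted and regularized minima.

\end{document}
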